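# Oligopoly Versus Monopoly in Cross-Silo Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Organizations that train a model together through cross-silo federated learning often sell the resulting services to the same customers. Huang, Ke, and Liu compared such competition with separate monopolies for two clients and uniform valuations. We make the comparison for any number $N$ of clients and for log-concave valuation densities whose elasticity is bounded above. We study pure equilibria, with convex privacy costs and with accuracies that are concave in the total contributed data and keep their ranking. We call training *equalizing* if no accuracy gap between clients grows and higher-ranked gaps close at least as fast in relative terms. With equalizing training and a nonincreasing density, competition never yields a better global model than monopoly, at any cost level. For uniform valuations it is at least as harmful as multiplying all costs by $4^N/(8N)$, and this factor is optimal. An exponentially growing factor holds for every density in our class. Competition can instead improve the model when training widens the leader's advantage. With equalizing training and a nonincreasing density (uniform if $N=2$), we also determine exactly when competition lowers total profit for all costs. Finally, two examples show that the earlier duopoly comparison does not hold under its stated assumptions alone.**

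***Index Terms*—Federated learning, oligopoly, vertical differentiation, data contribution, game theory.**

## I. Introduction

In cross-silo federated learning (FL), organizations such as banks or hospitals train a shared model without exchanging their records. Each client then adapts this model to its own data and sells a service built on it. When clients serve the same market, data contributed by one of them also improve the products of its rivals.

Huang, Ke, and Liu [1] modeled this tension as a three-stage game of data contribution, pricing, and purchasing. Their main result [1, Theorem 4] treats two clients and uniform valuations. It states that, relative to separate monopolies, competition lowers total profit, improves the global model when privacy costs are low enough, and worsens it when they are high enough. The statement does not quantify these effects, and the oligopoly case is left open. This leads to our first question.

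**Key Question 1:** With any number of clients, when does competition worsen the global model, and by how much?

The answer turns on how training changes the *gaps* between the clients' accuracies. A monopolist is paid for its whole accuracy gain. We show that a competitor is paid very little for a gain that all its rivals share.

Profits raise a further difficulty. The two market structures lead to different contributions, so comparing revenues at fixed accuracies is not enough.

**Key Question 2:** When does competition lower the clients' total equilibrium profit?

### A. Solutions and Key Contributions

We solve the $N$-client game by backward induction. Throughout, the valuation density is log-concave with elasticity bounded above, and accuracies depend on the total contributed data and keep their ranking (Assumptions 1 and 2). The comparisons apply to every pure equilibrium.

- *The Value of a Shared Improvement:* Under competition, the marginal revenue from a common accuracy gain is exponentially small in $N$. Our bound is exact, for every $N$, for uniform and power densities (Theorem 2).
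- *A Sharp Comparison of Global Models:* With equalizing training and a nonincreasing density, competition never improves the global model. For uniform valuations it is at least as harmful as a cost increase by the factor $4^N/(8N)$, which is optimal (Theorem 3 and Corollary 1).
- *When Competition Helps:* Let the density be nonincreasing. Competition improves the model if better clients gain weakly more and the runner-up gains less than $1-1/N$ times as much as the leader. This requires linear costs that are lowest for the leader, and a positive monopoly total below the leader's capacity. The order $1/N$ cannot be improved (Theorem 3).
- *A Sharp Comparison of Profits:* With equalizing training and a nonincreasing density (uniform if $N=2$), competition lowers total profit for all costs exactly when it does so without FL. It suffices that the worst stand-alone model be half as accurate as the best, and no smaller ratio works for all $N$ (Theorem 4).
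- *Counterexamples:* Each of the three parts of [1, Theorem 4] can fail under the assumptions in the main text of [1] (Section V).

Section II discusses earlier work, and Section III sets up the model. Section IV solves the game, Section V gives the counterexamples, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

### A. Competition in Cross-Silo FL

Besides [1], two papers are close to ours. Huang, Dachille, and Liu [2] study three organizations and show that they may refuse FL because it makes their models similar and intensifies price competition. Werner, Karimireddy, and Jordan [3] compute the derivatives of revenue in the uniform duopoly and design a scheme under which neither firm loses revenue. The observation that equalizing accuracies destroys revenue is due to these papers. We quantify the resulting incentives for all $N$ and compare equilibria with monopoly.

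Other work studies data sharing under price or quantity competition [4], entry [5], free-riding [6], and synthetic data generation [7]. Sharing contracts and core stability in markets without price setting are studied in [8], [9]. To our knowledge, none of these gives the comparisons proved here.

### B. Business Competition

Our pricing stage is the vertical differentiation model of Gabszewicz and Thisse [10] and Shaked and Sutton [11]. The geometric decay of customer thresholds under uniform valuations goes back to that literature. Caplin and Nalebuff [12] introduced the log-concavity approach to existence and uniqueness of price equilibrium, and [13] treats nonuniform duopoly. We claim no novelty for existence and uniqueness in Theorem 1, and include a proof for completeness.

That spillovers weaken competitors' investment is a classical idea [14]. Our comparison of total contributions uses a standard argument from the theory of public goods [15]. The main new tool is Lemma 2, which describes how all equilibrium revenues respond when the top accuracy gaps are scaled together.

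## III. Model

We extend the model of [1] to $N\ge2$ clients.

### A. Customer's Decision and Payoff

A unit mass of customers has valuations $\theta\in(0,\theta_{\max})$, where $\theta_{\max}\le\infty$, with density $h$ and distribution function $H$. A customer who buys from client $n$ at price $p_n$ receives $\theta A_n-p_n$, where $A_n$ is that client's local model accuracy. Each customer buys at most one service and receives zero without a purchase.

**Assumption 1:** On $(0,\theta_{\max})$, the density $h$ is positive, continuously differentiable, and log-concave, and $\theta h'(\theta)/h(\theta)\le a$ for some $a\ge0$.

The case $a=0$ means that $h$ is nonincreasing. It includes the uniform, exponential, and half-normal densities. Positive $a$ also admits normal densities truncated at zero and log-concave gamma and beta densities.

Let $S=1-H$ and $\pi(\theta)=\theta S(\theta)$. The function $\pi$ has a unique maximizer $\theta^*$, and $\Pi=\pi(\theta^*)$ is the monopoly revenue per unit of accuracy. Define

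$$\gamma=\sup_{0<\theta\le\theta^*}\frac{h(\theta)}{h(\theta^*)},\qquad q=(2+a)^{-1/(1+a)},\qquad \rho=\frac{1+a}{2+a}\,q<1 .$$

We always have $1\le\gamma\le e$ (Appendix A). For $a=0$, we have $q=1/2$ and $\rho=1/4$.

### B. Clients' Decisions and Profits

Client $n$ contributes $x_n\in[0,D_n]$ units of data at privacy cost $C_n(x_n)$. Its profit is its sales revenue minus this cost. Write $X=\sum_nx_n$.

**Assumption 2:** The global model accuracy is a strictly increasing function of $X$. The local accuracies $A_n(X)$ are continuously differentiable and strictly concave, with $A_n'>0$ and $1\ge A_1>\dots>A_N>0$. Each $C_n$ is continuously differentiable, convex, and strictly increasing, with $C_n(0)=0$.

Dependence on $X$ alone and the fixed ranking are restrictions relative to [1]. The former reflects that each client fine-tunes on its entire dataset, so contributions affect its final model only through the global one. Comparing global models now amounts to comparing values of $X$.

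Set $A_{N+1}=p_{N+1}=0$ and define the gaps $\Delta_k=A_k-A_{k+1}$ for $k=1,\dots,N$. Raising $\Delta_N$ alone raises all accuracies by the same amount.

**Definition 1 (Equalizing Training):** Training is *equalizing* if, at every $X$, the rates $\eta_k=\Delta_k'/\Delta_k$ satisfy $\eta_1\le\dots\le\eta_{N-1}\le0$.

For $N=2$, this says only that the weaker client gains at least as much as the stronger one. For any $N$, it covers

$$A_n(X)=b_n+(1-\chi b_n)G(X),\qquad \chi\in\{0,1\},\tag{1}$$

where $1>b_1>\dots>b_N$ and $G<1$ is increasing and concave. If $\chi=0$, all clients gain equally. If $\chi=1$, all error rates fall by the same factor.

### C. Three-Stage Game and Monopoly Benchmark

Clients choose contributions in Stage I and prices in Stage II. Customers buy in Stage III. A *competitive equilibrium* is a pure Nash equilibrium of Stage I, given equilibrium play afterward. We denote its total contribution by $X^{\rm C}$ and its total profit by $W^{\rm C}$.

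In the benchmark, the clients still train together, but each is the only seller in a separate market of mass $m>0$. Client $n$ then earns revenue $m\Pi A_n(X)$. We denote the equilibrium total by $X^{\rm M}(m)$. As in [1], *monopoly* means that the population is split equally, so $m=1/N$. In that case we write $X^{\rm M}$ and $W^{\rm M}$.

Rescaling payoffs shows that $X^{\rm M}(m)$ is also the monopoly total when every cost is multiplied by $1/(Nm)$.

## IV. Solving Oligopoly Competition

Assumptions 1 and 2 hold throughout this section.

### A. Stages III and II: Purchasing and Pricing

The customer who is indifferent between options $k$ and $k+1$ has type $t_k=(p_k-p_{k+1})/\Delta_k$. Put $t_0=\theta_{\max}$, $h_k=h(t_k)$, $c_k=h_k/\Delta_k$, and $c_0=0$.

**Theorem 1 (Price Equilibrium):** For all positive gaps, there is a unique pure price equilibrium. It is continuously differentiable and homogeneous of degree one in the gaps, and $\theta^*\ge t_1>\dots>t_N>0$. Client $n$ serves the types in $(t_n,t_{n-1})$, and its market share satisfies

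$$s_n=H(t_{n-1})-H(t_n)=p_n(c_{n-1}+c_n).\tag{2}$$

Let $R_n=p_ns_n$ be the equilibrium revenue, let $T=\sum_nR_n$, and write $\partial_k=\partial/\partial\Delta_k$. Define

$$\kappa=\frac1\Pi\,\sup_{n,\;\Delta_1,\dots,\Delta_N>0}\partial_NR_n .$$

This constant depends only on $h$ and $N$. It bounds what any competitor can earn from a common accuracy gain.

**Theorem 2 (Marginal Value of Accuracy):**

1. We have $\partial_NR_n\ge0$ and $\kappa\le\gamma q\rho^{N-2}$. Equality holds in the latter bound for $h(\theta)=(1+a)\theta^a$ on $(0,1)$, for all $a\ge0$ and $N\ge2$. In particular, $\kappa=8\cdot4^{-N}$ for uniform valuations.
2. If $a=0$, then $\partial_NR_n<\Pi/N$. If also $N\ge3$, then $\kappa\le2/(3N)$.
3. If $a=0$, then for all $k$ and $n$,
$$|\partial_kR_n|\le32\gamma\,4^{-k}\,\Pi,\qquad\partial_kR_1\ge0,\qquad\partial_1R_1\ge\Pi .$$

**Insights:** A common gain changes only the comparison between the worst service and not buying. When $a=0$, thresholds at least halve from each rank to the next, so the customers concerned have very low valuations. The price response then at least halves at each rank on its way back up. These two effects give the rate $4^{-N}$.

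### B. Stage I: Data Contribution

Primes denote derivatives with respect to $X$. The next lemma shows that equalizing training pays a client no more than a common gain would.

**Lemma 1:** If training is equalizing, then $R_n'\le A_n'\,\partial_NR_n$ for every $n$, and $T'\le A_1'\,\pi(t_N)$.

**Proposition 1 (Existence):** The benchmark has a pure equilibrium. Its total $X^{\rm M}(m)$ is unique and nondecreasing in $m$. A competitive equilibrium exists if valuations are uniform and accuracies have the form (1).

We do not claim that a competitive equilibrium exists in every instance. The results below hold for every one that does. We first answer Key Question 1.

**Theorem 3 (Impact of Competition on the Global Model):**

1. If training is equalizing, then for all costs,
$$X^{\rm C}\le X^{\rm M}(\kappa)\le X^{\rm M}(\gamma q\rho^{N-2}).$$
The constant $\kappa$ is optimal for each $h$ and $N$: for every $0<m<\kappa$, some equalizing instance has a competitive equilibrium with $X^{\rm C}>X^{\rm M}(m)$.
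2. If training is equalizing and $a=0$, then $X^{\rm C}\le X^{\rm M}$ for all $N\ge2$ and all costs. The inequality is strict if $0<x_n<D_n$ for some client in some monopoly equilibrium.
3. Let $a=0$ and $N\ge3$. If $\max_nA_n'\le\big(1+\frac1{100N}\big)\min_nA_n'$ at every $X$, then $X^{\rm C}\le X^{\rm M}$ for all costs, whether or not training is equalizing.
4. Let $a=0$, and suppose that $A_1'\ge\dots\ge A_N'$ and $A_2'<(1-\frac1N)A_1'$ at every $X$. If $C_n(x_n)=\mu_nx_n$ with $\mu_1=\min_n\mu_n$, and $0<X^{\rm M}<D_1$, then $X^{\rm C}>X^{\rm M}$.

**Corollary 1:** Let training be equalizing.

1. For uniform valuations, the competitive global model is no better than the monopoly model with all costs multiplied by $4^N/(8N)$. No larger factor is valid for all instances.
2. Let $a=0$, suppose that all $C_n'(0)>0$, and put $L=\max_n\Pi A_n'(0)/C_n'(0)$. Monopolists contribute some data whenever $N<L$. Under competition, contributing nothing is strictly dominant for every client whenever $N\ge\log_4(8\gamma L)$.

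**Insights:**

- The cost factor is $1$ for two clients, $25.6$ for five, and more than $13{,}000$ for ten. Since the second part of the corollary uses dominance, it also covers mixed equilibria.
- Parts 3 and 4 of Theorem 3 locate the reversal. Competition can help only if the clients' gains differ by a relative amount of order $1/N$, and a difference of that order can suffice.
- The condition $a=0$ in part 2 cannot be dropped. For $N=2$ and a power density with $a>0$, we have $\kappa=q>1/2$, so part 1 gives an instance with $X^{\rm C}>X^{\rm M}$. For every density in our class, however, equalizing training gives $X^{\rm C}\le X^{\rm M}$ once $N\gamma q\rho^{N-2}\le1$.

### C. Clients' Profits

To answer Key Question 2, define the revenue lost to competition when no data are contributed:

$$\Gamma=\frac\Pi N\sum_nA_n(0)-T\big|_{X=0}.$$

**Theorem 4 (Impact of Competition on Profits):** Let training be equalizing and $a=0$. If $N=2$, assume also that valuations are uniform.

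1. We have $W^{\rm C}<W^{\rm M}$ for all costs and all pairs of equilibria if and only if $\Gamma>0$. In that case, $W^{\rm M}-W^{\rm C}\ge\Gamma$.
2. If $A_N(0)\ge A_1(0)/2$, then $\Gamma>0$. For each density, no ratio below $1/2$ guarantees this for all $N$.
3. For $N=2$, we have $\Gamma>0$ exactly when $A_2(0)/A_1(0)>r^*$, where $r^*\approx0.489$ is the real root of $r^3+r^2+32r=16$.

**Insights:** A client that is far ahead can gain from competition, because it reaches the whole population instead of a fraction $1/N$. In the setting of Theorem 4, if this effect is too weak before training, FL cannot make up the difference.

## V. Counterexamples for Duopoly

We read [1, Theorem 4] with the benchmark and assumptions in the main text of that paper: two markets of mass $1/2$, uniform valuations, concave accuracies, and convex costs. We have not consulted its online appendix.

Take $\theta_{\max}=D_1=D_2=1$, $C_n(x_n)=\mu x_n^2/2$, and global accuracy $(1+X)/20$. Monopoly revenues are $A_n/8$. With $r=A_2/A_1<1$, duopoly revenues are [1, Eq. (16)]

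$$R_1=\frac{4(1-r)}{(4-r)^2}A_1,\qquad R_2=\frac{r(1-r)}{(4-r)^2}A_1.\tag{3}$$

**Example 1 (High Costs):** Let $A_1=(1+X)/3$ and $A_2=A_1/4$. Total revenue is $17A_1/75$ in duopoly and $5A_1/32$ in monopoly. Each revenue is affine in $X$, so each client has a dominant contribution. For every $\mu\ge1$,

$$X^{\rm C}=\frac{17}{225\mu}>\frac5{96\mu}=X^{\rm M}.$$

Each duopolist could contribute zero, so $W^{\rm C}\ge\frac{17}{225}>\frac5{96}\big(1+\frac5{96}\big)\ge W^{\rm M}$. Competition thus raises both profit and global accuracy at arbitrarily high costs, contrary to parts (i) and (iib) of [1, Theorem 4].

**Example 2 (Low Costs):** Let $A_1=3/4+X/100$ and $A_2=1/2+X/10$, so that $2/3\le r<1$. Differentiating (3) gives

$$R_1'=\frac{4(4-3r+2r^2)-40(2+r)}{100(4-r)^3}<0,\qquad R_2'=\frac{r^2(2+r)+10(4-7r)}{100(4-r)^3}<0 .$$

Hence $X^{\rm C}=0$. Monopoly marginal revenues are at least $1/800$, so $X^{\rm M}=2$ for all $0<\mu\le1/800$. Competition thus worsens the model at arbitrarily low costs, contrary to part (iia).

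## VI. Conclusion

We compared oligopoly with monopoly in cross-silo FL when accuracies depend on the total contributed data. Under equalizing training, a competitor's incentive to contribute is exponentially small in the number of clients. We derived sharp consequences for the global model and for profits, and gave conditions under which a growing lead reverses the model comparison.

Three questions remain open here: accuracies that depend on the whole contribution vector, general existence of pure Stage I equilibria, and Theorem 4 for two clients with nonuniform valuations.

## Appendix

We use two standard results. Marginals of log-concave functions are log-concave [16]. A game with compact intervals as strategy sets and continuous payoffs that are quasi-concave in the player's own strategy has a pure equilibrium [17].

### A. Preliminaries and Proof of Theorem 1

The function $S$ is log-concave, so $\theta h/S$ is strictly increasing. Hence $\theta^*$ is the unique solution of $S=\theta h$, and $\pi$ increases up to $\theta^*$. With $h^*=h(\theta^*)$, we have $\Pi=(\theta^*)^2h^*$.

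Let $g=h'/h$, which is nonincreasing. For $0<l<u\le\theta_{\max}$, put $I=H(u)-H(l)$. Integrating the tangent bound $h(\theta)\le h(t)e^{g(t)(\theta-t)}$ gives

$$-g(l)I\le h(l),\qquad g(u)I\le h(u),\tag{4}$$

the second for $u<\theta_{\max}$. By differentiation, $h(l)/I$ and $h(u)/I$ therefore weakly increase when the interval $[l,u]$ shrinks.

Apply (4) to $[\theta^*,\theta_{\max}]$, and apply the tangent bound to $\log S$ at $\theta^*$. For $0<\theta\le\theta^*$, this yields

$$g(\theta)\ge-\frac1{\theta^*},\qquad h(\theta)\le h^*e^{1-\theta/\theta^*},\qquad\pi(\theta)\le\Pi\frac\theta{\theta^*}e^{1-\theta/\theta^*}.\tag{5}$$

In particular, $\gamma\le e$.

*Existence.* The set of pairs $(p_n,\theta)$ for which type $\theta$ prefers client $n$ is convex. So, as in [12], demand and revenue are log-concave in $p_n$. They are continuous in all prices because accuracies are distinct. An equilibrium thus exists when prices are capped at $A_1\theta^*+1$.

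Consider any equilibrium, with or without the cap. If all clients above $n$ charge positive prices, a small $p_n>0$ attracts every type with

$$p_n/\Delta_n<\theta<\min_{j<n}\frac{p_j-p_n}{A_j-A_n}.$$

By induction on $n$, all clients earn positive revenue. Hence $\theta_{\max}>t_1>\dots>t_N>0$ and $p_n=\sum_{k\ge n}\Delta_kt_k$.

Client 1 cannot gain by lowering its price, so $S(t_1)\ge p_1c_1\ge t_1h_1$. Thus $t_1\le\theta^*$, all prices are at most $A_1\theta^*$, and the cap does not bind. The first-order conditions are (2), and log-concavity makes them sufficient without the cap.

*Uniqueness.* Let $p$ and $\tilde p$ be equilibria, and suppose that $\tilde p_n-p_n$ has a positive maximum at $n$. Then $[\tilde t_n,\tilde t_{n-1}]\subseteq[t_n,t_{n-1}]$. By the consequence of (4), the quantity $1/p_n=(c_{n-1}+c_n)/s_n$ is weakly larger at $\tilde p$, a contradiction. Homogeneity follows from uniqueness.

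*Smoothness.* Write $g_k=g(t_k)$, and define $\alpha_1=0$ and

$$\alpha_n=c_{n-1}\Big(1-\frac{p_ng_{n-1}}{\Delta_{n-1}}\Big),\qquad\beta_n=c_n\Big(1+\frac{p_ng_n}{\Delta_n}\Big).$$

By (2), $p_n/\Delta_{n-1}\le s_n/h_{n-1}$ and $p_n/\Delta_n\le s_n/h_n$. So (4) gives $\alpha_n,\beta_n\ge0$. The price Jacobian of $s_n-p_n(c_{n-1}+c_n)$ is tridiagonal. Row $n$ has diagonal entry $-(\alpha_n+\beta_n+c_{n-1}+c_n)$ and off-diagonal entries $\alpha_n,\beta_n$ where present. It is strictly diagonally dominant, so the implicit function theorem applies. ∎

### B. Scaling the Top Gaps

Starting from $P_1=0$ and $\nu_{N+1}=0$, define recursively

$$P_n=c_{n-1}+\alpha_n(1-\lambda_{n-1}),\qquad\lambda_n=\frac{\beta_n}{P_n+c_n+\beta_n},$$

$$Q_n=c_n+\beta_n(1-\nu_{n+1}),\qquad\nu_n=\frac{\alpha_n}{Q_n+c_{n-1}+\alpha_n}.$$

All $\lambda_n$ and $\nu_n$ lie in $[0,1)$. Let $E_j=\sum_{k\le j}\Delta_k\partial_k$. Then $E_0=0$, and $E_NR_n=R_n$ by homogeneity. Empty products equal one.

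**Lemma 2:** For $1\le j<N$,

$$0\le R_n-E_jR_n\le s_np_{j+1}\lambda_{n+1}\cdots\lambda_j\qquad(n\le j),\tag{6}$$

$$0\le E_jR_n\le s_np_{j+1}\qquad(n>j),\tag{7}$$

$$R_1-E_jR_1=s_1p_{j+1}\lambda_2\cdots\lambda_j\frac{Q_{j+1}}{P_{j+1}+Q_{j+1}}.\tag{8}$$

*Proof:* Let a dot denote $E_j$, and put $i=j+1$. Differentiating (2) gives

$$\alpha_n\Delta_{n-1}\dot t_{n-1}-\beta_n\Delta_n\dot t_n=c_{n-1}(\dot p_n-\mathbb 1_{n\le i}\,p_n)+c_n(\dot p_n-\mathbb 1_{n\le j}\,p_n),\tag{9}$$

where terms with index zero are absent. Set $w_n=p_n-\dot p_n$ and $u_n=\dot p_n$, with $u_{N+1}=0$. Then $\Delta_k\dot t_k$ equals $w_{k+1}-w_k$ for $k\le j$, and $u_k-u_{k+1}$ for $k>j$.

For $n\le j$, equation (9) reads

$$(\alpha_n+\beta_n+c_{n-1}+c_n)w_n=\alpha_nw_{n-1}+\beta_nw_{n+1},$$

so $w_n=\lambda_nw_{n+1}$ by induction from $n=1$. For $n>i$, the same equation holds for $u$, so $u_n=\nu_nu_{n-1}$ by induction from $n=N$.

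For $n=i$, equation (9) now reduces to $P_iw_i=Q_iu_i$. Since $w_i+u_i=p_i$, we get $w_i=p_iQ_i/(P_i+Q_i)$. Therefore

$$0\le w_1\le\dots\le w_i\le p_i,\qquad p_i\ge u_i\ge\dots\ge u_N\ge0 .$$

Finally, $\dot R_n=s_n\dot p_n+p_n(c_{n-1}\Delta_{n-1}\dot t_{n-1}-c_n\Delta_n\dot t_n)$. Using (2), this becomes

$$\dot R_n=\begin{cases}R_n-p_n(c_{n-1}w_{n-1}+c_nw_{n+1}),&n\le j,\\ p_i\big(c_j(p_i-w_j)+c_iu_{i+1}\big),&n=i,\\ p_n(c_{n-1}u_{n-1}+c_nu_{n+1}),&n>i.\end{cases}$$

The two chains of inequalities, the identity $w_{n+1}=\lambda_{n+1}\cdots\lambda_jw_i$, and (2) give (6)–(8). ∎

### C. Proof of Theorem 2

*Part 1, upper bound.* We have $\Delta_N\partial_NR_n=R_n-E_{N-1}R_n$ and $p_N=\Delta_Nt_N$. Lemma 2 therefore gives

$$0\le\partial_NR_n\le s_nt_N\prod_{n<k<N}\lambda_k\qquad(1\le n\le N).\tag{10}$$

Fix $k\ge2$ and let $\omega=p_k/(\Delta_kt_k)\ge1$. Assumption 1 gives $h(\theta)\le h_k(\theta/t_k)^a$ for $\theta\ge t_k$. Together with (2),

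$$\omega t_kh_k\le s_k\le\frac{t_kh_k}{1+a}\Big[(t_{k-1}/t_k)^{1+a}-1\Big].$$

Hence $t_k/t_{k-1}\le(1+(1+a)\omega)^{-1/(1+a)}$. Also $\beta_k/c_k\le1+a\omega$, so $\lambda_k\le(1+a\omega)/(2+a\omega)$. The product of these two bounds has logarithmic derivative

$$\frac a{(1+a\omega)(2+a\omega)}-\frac1{1+(1+a)\omega}.$$

This is negative for $\omega\ge1$, since $a+a\omega+a^2\omega<2+3a\omega+a^2\omega^2$. Evaluating at $\omega=1$ yields

$$t_k\le q\,t_{k-1},\qquad\lambda_kt_k\le\rho\,t_{k-1}.\tag{11}$$

Substituting in (10),

$$\partial_NR_n\le s_nt_n\,q\rho^{N-1-n}\quad(n<N),\qquad\partial_NR_N\le s_Nt_N.\tag{12}$$

We have $q\ge1/2$ because $2+a\le2^{1+a}$. We have $q^2\le\rho$ because $(2+a)^{a/(1+a)}\le1+a$, by Bernoulli's inequality. Now $s_1t_1=\pi(t_1)\le\Pi$, and for $n\ge2$,

$$s_nt_n\le\gamma h^*(t_{n-1}-t_n)t_n\le\tfrac14\gamma\Pi q^{2n-4}\le\gamma\Pi\rho^{n-1}.\tag{13}$$

With (12) and $\rho\le q$, this proves $\kappa\le\gamma q\rho^{N-2}$.

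*Part 1, equality.* For $h=(1+a)\theta^a$, we have $\gamma=1$ and $\theta^*=q$. Take $\Delta_k=\varepsilon^{k-1}$ and let $\varepsilon\to0$. Then $p_k=\Delta_k(t_k+O(\varepsilon))$, so (2) becomes

$$t_{k-1}^{1+a}=(2+a)t_k^{1+a}+O(\varepsilon),\qquad t_0=1.$$

Hence $t_k\to q^k$, $P_k/c_k\to0$, and $\beta_k/c_k\to1+a$. It follows that $\lambda_k\to\rho/q$ and $Q_N/(P_N+Q_N)\to1$. By (8),

$$\partial_NR_1\to S(q)\,q^N(\rho/q)^{N-2}=\Pi q\rho^{N-2}.$$

Rescaling valuations does not change $\kappa$, so the uniform value holds for any $\theta_{\max}$.

*Part 2.* Write $t_2=v\theta^*$. By (5) and convexity of the exponential,

$$s_2t_2\le\Pi v(e^{1-v}-1)\le\Pi(e-1)v(1-v)<0.43\,\Pi.$$

For $N=2$, we have $t_2h_2<s_2\le h_2(t_1-t_2)$, so $t_2<t_1/2$. Then (10) gives $\partial_2R_1<\Pi/2$ and $\partial_2R_2<0.43\,\Pi$.

For $N=3$, the last display, (12), and (13) bound the three values of $\partial_3R_n/\Pi$ by $1/8$, $0.215$, and $e/16$. All are below $2/9$. For $N\ge4$, part 1 gives $\kappa\le8e\,4^{-N}\le2/(3N)$.

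*Part 3, absolute bound.* Since $a=0$, we have $\beta_k\le c_k$ and $\lambda_k\le1/2$. For $k\ge2$, we have $s_k/h_k\le t_{k-1}\le2^{2-k}\theta^*$. Also $s_1\le S(\theta^*)+\theta^*h_1\le2\theta^*h_1$. So for all $k$,

$$p_k/\Delta_k\le s_k/h_k\le2^{2-k}\theta^*,\qquad s_k\le2^{2-k}\gamma\theta^*h^* .$$

Note that $\Delta_k\partial_kR_n=E_kR_n-E_{k-1}R_n$, and apply Lemma 2.

- If $n<k$, both $R_n-E_kR_n$ and $R_n-E_{k-1}R_n$ lie in $[0,2^{n+1-k}s_np_k]$. Thus $|\partial_kR_n|\le2^{5-2k}\gamma\Pi$.
- If $n\ge k$, both $E_kR_n$ and $E_{k-1}R_n$ lie in $[0,s_np_k]$. Thus $|\partial_kR_n|\le2^{4-2k}\gamma\Pi$.

*Part 3, the leader.* For $k\ge2$, we have $\beta_k\le Q_k\le c_k+\beta_k$, so $Q_k/(P_k+Q_k)\ge\lambda_k$. By (8),

$$R_1-E_{k-1}R_1\ge s_1p_k\lambda_2\cdots\lambda_k\ge R_1-E_kR_1,$$

which shows $\partial_kR_1\ge0$.

For $k=1$, put $\sigma=s_1/h_1=p_1/\Delta_1$, $y=p_2/p_1$, and $\xi=-\sigma g_1$. Then $t_1=\sigma(1-y)$, and $0\le\xi\le1$ by (4). We have $1-\lambda_1=1/(2-\xi)\ge\xi$ and $\alpha_2\ge c_1$. Hence $P_2\ge(1+\xi)c_1$, while $Q_2\le2c_2$. The tangent bound for $h$ at $t_1$ gives

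$$s_2\le s_1\int_0^1e^{\xi v}\,dv\le(1+\xi)s_1.$$

Using (2), we obtain

$$\frac{P_2}{P_2+Q_2}\ge\frac{(1+\xi)c_1}{2(c_1+c_2)}=\frac{(1+\xi)\,y\,s_1}{2s_2}\ge\frac y2 .$$

By (8) with $j=1$,

$$\partial_1R_1\ge\sigma s_1(1-y+y^2/2)\ge\sigma s_1e^{-y}.$$

Log-concavity of $S$ gives $\Pi\le\max_\theta\theta s_1e^{-(\theta-t_1)/\sigma}=\sigma s_1e^{-y}$. Hence $\partial_1R_1\ge\Pi$. ∎

### D. Proof of Lemma 1

Let $(V,i)$ be either $(R_n,n)$ or $(T,1)$. For $0\le j<N$, set

$$Z_j=E_jV-\Big(\sum_{k=i}^j\Delta_k\Big)\partial_NV .$$

Since $\Delta_N'=A_i'-\sum_{k=i}^{N-1}\Delta_k'$, the chain rule and summation by parts give

$$V'-A_i'\partial_NV=\sum_{k=1}^{N-1}\eta_k(Z_k-Z_{k-1})=\sum_{j=1}^{N-2}(\eta_j-\eta_{j+1})Z_j+\eta_{N-1}Z_{N-1}.$$

By Definition 1, this is nonpositive if all $Z_j\ge0$. We check this in both cases.

Let $V=R_n$. For $j<n$, use (7). For $j\ge n$, (6) gives

$$E_jR_n\ge s_n(p_n-p_{j+1})\ge s_nt_N\sum_{k=n}^j\Delta_k,$$

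and $s_nt_N\ge\partial_NR_n$ by (10).

Let $V=T$. Summing (10) gives $\partial_NT\le\pi(t_N)$. By (6) and (7),

$$E_jT\ge\sum_{n\le j}s_n(p_n-p_{j+1})=\sum_{k\le j}\Delta_k\pi(t_k)\ge\pi(t_N)\sum_{k\le j}\Delta_k .$$

So $Z_j\ge0$ here too, and $T'\le A_1'\partial_NT\le A_1'\pi(t_N)$. ∎

### E. Proof of Proposition 1

*The benchmark.* Payoffs are concave, so an equilibrium $y$ exists. Let $Y$ be its total. Let $x$ be a pure equilibrium of any game with the same costs and with revenues $V_n(X)$ satisfying $V_n'\le m\Pi A_n'$. We claim that $X\le Y$.

If $X>Y$, some $n$ has $x_n>y_n$. The first-order conditions then give

$$C_n'(x_n)\le V_n'(X)\le m\Pi A_n'(X)<m\Pi A_n'(Y)\le C_n'(y_n),\tag{14}$$

contradicting convexity. Taking $V_n=\tilde m\Pi A_n$ with $\tilde m\le m$ proves uniqueness and monotonicity.

*Competition.* Let valuations be uniform, with $\theta_{\max}=1$ after rescaling. We first show that $R_n$ is concave in $\ell=\Delta_N$ when the other gaps are fixed.

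The conditions (2) for $n<N$ are linear in prices and do not involve $\ell$. So $p_n=p_n^0+\lambda_n\cdots\lambda_{N-1}p_N$, with coefficients independent of $\ell$. Letting $\ell\to0$ shows $p_1^0\ge\dots\ge p_{N-1}^0\ge0$. The last condition is $2p_N(c_{N-1}+1/\ell)=c_{N-1}p_{N-1}$, which gives

$$p_N=\frac{p^0_{N-1}}{2-\lambda_{N-1}}\,z,\qquad z=\frac\ell{\ell+\ell_0},\qquad c_{N-1}\ell_0=\frac2{2-\lambda_{N-1}}\in[1,\tfrac43].$$

For $n<N$, the coefficient of $z$ in $p_n$ is at most $p_n^0/3$. Also

$$(c_{N-1}+1/\ell)z^2=\big(z+(c_{N-1}\ell_0-1)z^2\big)/\ell_0.$$

Thus each $R_n=(c_{n-1}+c_n)p_n^2$ is a constant plus a nonnegative multiple of $z+\zeta z^2$, with $0\le\zeta\le1/3$. The second derivative of $z+\zeta z^2$ in $\ell$ has the sign of $\zeta(1-z)-1-2\zeta z<0$. This proves concavity.

Under (1), the first $N-1$ gaps are proportional to $1-\chi G$, and $\ell$ is affine in $G$. By homogeneity, $R_n=(1-\chi G)\,\Phi_n\big(\ell/(1-\chi G)\big)$ with $\Phi_n$ concave. So $R_n$ is concave in $G$.

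Replace $R_n$ by its running maximum in $G$, which is concave and nondecreasing. The modified game is concave in contributions and has an equilibrium. If the two revenues of client $n$ agree there, its choice remains optimal in the original game, since the original revenue is nowhere larger. Otherwise $G$ is past the peak of $R_n$. Then $x_n=0$, because costs strictly increase, and zero is also optimal in the original game. ∎

### F. Proofs of Theorem 3 and Corollary 1

*Part 1.* Lemma 1 gives $R_n'\le\kappa\Pi A_n'$. The comparison in Appendix E and Theorem 2 prove the two inequalities.

For optimality, choose gaps and a client $n$ with $\partial_NR_n>m\Pi$. Scale the gaps so that the corresponding accuracies $b_k$ are below one. Take $D_k=1$ and $A_k=b_k+\varepsilon\ln(1+X)$, with $\varepsilon$ small enough that $A_1\le1$ and $\partial_NR_n>m\Pi$ for all feasible $X$.

Give client $n$ a linear cost with slope $m\Pi A_n'(1/2)$. Give the others linear costs so steep that zero is strictly dominant in both games. Then $X^{\rm M}(m)=1/2$. Under competition, the profit of client $n$ has a positive derivative on $[0,1/2]$. Any maximizer of that profit yields an equilibrium with $X^{\rm C}>1/2$.

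*Part 2.* Lemma 1 and Theorem 2 give $R_n'<\Pi A_n'/N$, so $X^{\rm C}\le X^{\rm M}$. Suppose that equality holds for a competitive equilibrium $x$ and a monopoly equilibrium $y$ with an interior coordinate. If $x\ne y$, choose $n$ with $x_n>y_n$. If $x=y$, choose the interior coordinate. In both cases,

$$C_n'(x_n)\le R_n'(X)<\Pi A_n'(X)/N\le C_n'(y_n)\le C_n'(x_n),$$

a contradiction.

*Part 3.* Put $\varepsilon=1/(100N)$. Then $|\Delta_k'|\le\varepsilon A_n'$ for $k<N$, and $\Delta_N'\le(1+\varepsilon)A_n'$. By Theorem 2,

$$R_n'\le\Big(\frac{32e}3\varepsilon+(1+\varepsilon)\kappa\Big)\Pi A_n'\le\Big(30\varepsilon+\frac2{3N}\Big)\Pi A_n'<\frac{\Pi A_n'}N .$$

The comparison in Appendix E applies.

*Part 4.* All $\Delta_k'\ge0$, so Theorem 2 gives $R_1'\ge\Pi\Delta_1'>\Pi A_1'/N$. Some monopolist $n$ contributes, so

$$\mu_1\le\mu_n\le\Pi A_n'(X^{\rm M})/N\le\Pi A_1'(X^{\rm M})/N .$$

If $X^{\rm C}\le X^{\rm M}$, then $x_1<D_1$, and concavity of $A_1$ gives $R_1'(X^{\rm C})>\mu_1$. Client 1 would gain by contributing more, a contradiction.

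*Corollary 1.* The first claim is part 1 with $1/(N\kappa)=4^N/(8N)$. If $N<L$, some monopolist gains by deviating from the zero profile. If $8\gamma4^{-N}L\le1$, then for all $X>0$,

$$R_n'(X)\le8\gamma4^{-N}\Pi A_n'(X)<8\gamma4^{-N}\Pi A_n'(0)\le C_n'(0)\le C_n'(x_n).$$

So each client's profit strictly decreases in its own contribution. ∎

### G. Proof of Theorem 4

*Part 3.* Let $r=A_2(0)/A_1(0)$. By (3), $\Gamma$ has the sign of

$$(1+r)(4-r)^2-8(4+r)(1-r)=r^3+r^2+32r-16.$$

This polynomial is increasing, and its root lies in $(0.486,0.5)$.

*Part 1.* If $\Gamma\le0$, take linear costs so steep that nobody contributes in either game. Then $W^{\rm M}-W^{\rm C}=\Gamma\le0$.

Now let $\Gamma>0$. We first show that, at every $X$,

$$\pi(t_N)\le(1-1/N)\Pi.\tag{15}$$

For $N\ge3$, (11) gives $t_N\le\theta^*/4$, and (5) gives $\pi(t_N)\le e^{3/4}\Pi/4<2\Pi/3$.

For $N=2$, the ratio $r=A_2/A_1$ is nondecreasing in $X$, so $r>0.486$ throughout. Solving (2) gives $t_2=\theta_{\max}(1-r)/(4-r)$, whence $\pi(t_2)/\Pi=12(1-r)/(4-r)^2$. This is at most $1/2$ exactly when $r^2+16r\ge8$, which holds for $r>0.486$.

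Put $\delta_n=A_n(X^{\rm M})-A_n(0)$. Equalizing training gives $\delta_n\ge\delta_1$. By Lemma 1, (15), and $X^{\rm C}\le X^{\rm M}$,

$$W^{\rm C}\le T\big|_{X=X^{\rm C}}\le T\big|_{X=0}+(1-1/N)\Pi\delta_1 .$$

In a monopoly equilibrium $y$, each client could contribute zero. If $X^{\rm M}>0$, concavity gives

$$W^{\rm M}\ge\frac\Pi N\sum_n\Big[A_n(0)+\Big(1-\frac{y_n}{X^{\rm M}}\Big)\delta_n\Big]\ge\frac\Pi N\sum_nA_n(0)+(1-1/N)\Pi\delta_1 .$$

The final bound also holds if $X^{\rm M}=0$. Subtracting yields $W^{\rm M}-W^{\rm C}\ge\Gamma$.

*Part 2.* The case $N=2$ follows from part 3, so let $N\ge3$ and work at $X=0$. By homogeneity, normalize $\Delta_N=1$. Then $\sum_{k<N}\Delta_k\le1$. Put $d=\Delta_{N-1}$. Since $T=\sum_k\Delta_k\pi(t_k)$ and $\sum_nA_n=\sum_kk\Delta_k$,

$$\frac\Gamma\Pi\ge1-\frac{\pi(t_N)}\Pi-\sum_{k<N}\Delta_k\Big(1-\frac kN\Big).$$

The last sum is at most $(1-d)(1-1/N)+d/N\le1-(1+d)/N$. It therefore suffices to show $N\pi(t_N)/\Pi<1+d$.

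Since $t_{N-1}\le\theta^*/2$, the bound on $g$ in (5) gives $h_{N-1}/h_N\ge e^{-1/2}>0.6$. By (2),

$$t_N(h_N+h_{N-1}/d)=s_N\le h_N(t_{N-1}-t_N),$$

so $t_N\le t_{N-1}\,d/(2d+0.6)$. Using (5), (11), and $N2^{2-N}\le3/2$,

$$\frac{N\pi(t_N)}\Pi\le\frac{eN2^{2-N}d}{2d+0.6}\le\frac{4.1\,d}{2d+0.6}<1+d .$$

The last step holds because $2d^2-1.5d+0.6$ has negative discriminant.

For optimality, fix $0<r<1/2$. Up to scale, take $A_1=1$, $A_N=r$, and $A_2<r+\varepsilon<1/2$. By charging $\Delta_1\theta^*$, client 1 attracts every type above $\theta^*$, so $T\ge\Pi(1-r-\varepsilon)$. Monopoly revenue is at most $\Pi(1/N+r+\varepsilon)$. Hence $\Gamma<0$ for large $N$. ∎

## References

[1] C. Huang, S. Ke, and X. Liu, "Duopoly business competition in cross-silo federated learning," *IEEE Trans. Netw. Sci. Eng.*, vol. 11, no. 1, 2024, doi: 10.1109/TNSE.2023.3297880.

[2] C. Huang, J. Dachille, and X. Liu, "When federated learning meets oligopoly competition: Stability and model differentiation," *IEEE Internet Things J.*, 2024.

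[3] M. Werner, S. P. Karimireddy, and M. I. Jordan, "Defection-free collaboration between competitors in a learning system," 2024, *arXiv:2406.15898*.

[4] N. Tsoy and N. Konstantinov, "Strategic data sharing between competitors," in *Proc. Adv. Neural Inf. Process. Syst.*, 2023.

[5] C. Huang, J. Dachille, and X. Liu, "Technical report: Coopetition in heterogeneous cross-silo federated learning," 2024, *arXiv:2408.11355*.

[6] J. Meng, J. Chen, D. Zhao, and L. Liu, "Federated learning and free-riding in a competitive market," 2024, *arXiv:2410.12723*.

[7] T. L. Nguyen, N. V. Huynh, and Q.-V. Pham, "Cooperate to compete: Strategic data generation and incentivization framework for coopetitive cross-silo federated learning," 2026, *arXiv:2604.14886*.

[8] M. Colin-Mourre, F. Garrido-Lucero, and P. Loiseau, "Pareto-optimal and strategyproof data-sharing between competitors," 2026, *arXiv:2611.26108*.

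[9] Y. B. Tang, J. Song, B. R. Chaudhury, and R. Mehta, "The stability of data exchange in competitive markets," 2026, *arXiv:2611.01468*.

[10] J. J. Gabszewicz and J.-F. Thisse, "Entry (and exit) in a differentiated industry," *J. Econ. Theory*, vol. 22, no. 2, pp. 327–338, 1980.

[11] A. Shaked and J. Sutton, "Relaxing price competition through product differentiation," *Rev. Econ. Stud.*, vol. 49, no. 1, pp. 3–13, 1982.

[12] A. Caplin and B. Nalebuff, "Aggregation and imperfect competition: On the existence of equilibrium," *Econometrica*, vol. 59, no. 1, pp. 25–59, 1991.

[13] C. Benassi, A. Chirco, and C. Colombo, "Beyond the uniform distribution: Equilibrium prices and qualities in a vertically differentiated duopoly," Univ. of Ferrara, Quaderno DEM 15/2015, 2015.

[14] C. d'Aspremont and A. Jacquemin, "Cooperative and noncooperative R&D in duopoly with spillovers," *Amer. Econ. Rev.*, vol. 78, no. 5, pp. 1133–1137, 1988.

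[15] T. Bergstrom, L. Blume, and H. Varian, "On the private provision of public goods," *J. Public Econ.*, vol. 29, no. 1, pp. 25–49, 1986.

[16] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[17] D. Fudenberg and J. Tirole, *Game Theory*. Cambridge, MA, USA: MIT Press, 1991.
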